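# The minimal degree of a formula for the connections of a large perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study explicit formulae for the connections of a perceptron with $N$ inputs and no threshold. The task is to store $p=\lfloor\alpha N\rfloor$ independent unbiased binary patterns, with outputs prescribed independently of the patterns and $0<\alpha<2$ fixed. We expand the connections of maximal stability in a series over trees that starts with Hebb's rule. For $N\to\infty$ its mean square truncation error is the tail probability of a branching process. Our main result concerns formulae that classify every pattern correctly: the least degree of a polynomial in the pattern entries that does so is $(2+o(1))\ln\ln N/\ln\lambda(\alpha)$. Here $\lambda(\alpha)$ is defined by a Gaussian moment problem and obeys $\max\{2/\alpha,\ \mathrm e/\alpha-1\}\le\lambda(\alpha)\le \mathrm e/\alpha$. Above this degree some polynomial succeeds with probability tending to one. Below it every polynomial fails with probability tending to one.

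## 1. Introduction

A perceptron with $N$ inputs can store up to about $2N$ random patterns [1]. For $p=\alpha N$ patterns with $\alpha<2$ the largest attainable stability is known [2, 3], and iterative learning rules will find it. Closed formulae do much less well. Hebb's rule, which is linear in the patterns, starts to make errors when $p$ is of order $N/\ln N$ [4]. The pseudo-inverse rule [5] requires the inversion of a $p\times p$ matrix and stops working at $\alpha=1$.

Wiegerinck and Coolen [6] asked for analytical expressions for the connections themselves. For training on all $2^N$ inputs they derived a series with Hebb's rule as its leading term. Their starting point is a form of Chow's theorem [7], whose algorithmic side has since been developed in [8]. For an extensive training set they arrived only at implicit equations. This leaves two questions. Is there an explicit series in the extensive case too? And how far beyond Hebb's rule must *any* formula go before it stores all the patterns?

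We answer both questions for unbiased random patterns with independently prescribed outputs, measuring a formula by its degree as a polynomial in the pattern entries. Section 3 gives the series for the connections of maximal stability. Section 4 contains the main result: at every fixed load $0<\alpha<2$ there is a sharp threshold in the degree, of order $\ln\ln N$. The lower bound assumes no symmetry, locality or computability of the polynomial.

Several ingredients are known. The cavity description of the optimal perceptron goes back to Mézard [9], and message passing for the spherical perceptron is analysed in [10]. Tree expansions of message passing, and the Gaussian behaviour of tree polynomials, are developed in [11–13]. Parts (a)–(d) of lemma 1 adapt that calculus, and theorem 1 combines it with the cavity solution. Montanari and Wein [12] showed that trees are optimal among polynomials of bounded degree in a mean square estimation problem. Lower bounds against polynomial and other stable algorithms for random search problems [14–16] exploit gaps between solutions, or their isolation. Our solutions form a convex set, and failure is caused by a vanishing fraction of the patterns, so a different argument is needed. We know of no earlier determination of even the order of the minimal degree.

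## 2. Trees and their fields

### 2.1. Polynomial rules

After multiplying each input by its required output, we have independent uniform vectors $\xi^1,\dots,\xi^p\in\{-1,1\}^N$. A *rule of degree $D$* is a vector $K=(K_1,\dots,K_N)$ of real polynomials of degree at most $D$ in the entries $\xi^\mu_i$. Its coefficients may depend on $N$, $p$ and the outputs. It *stores the patterns* if $\xi^\mu\cdot K>0$ for all $\mu$.

We write $|\cdot|$ for Euclidean length, $\mathbb E$ for the average over the patterns and $\|f\|^2=\mathbb E|f|^2$. Let $\mathbb E_\mu$ average over pattern $\mu$ only, and put $\Delta_\mu=1-\mathbb E_\mu$. These operators are commuting projections. For $f$ of degree $d$, and for arbitrary functions $Y_\mu$,

$$\sum_\mu\|\Delta_\mu f\|^2\le d\,\|f\|^2 \tag{1}$$

$$\Big\|\sum_\mu\Delta_\mu Y_\mu\Big\|^2=\sum_{\mu,\nu}\mathbb E[\Delta_\nu Y_\mu\,\Delta_\mu Y_\nu]\le\sum_{\mu,\nu}\|\Delta_\nu Y_\mu\|^2 . \tag{2}$$

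We also use hypercontractivity [17]: a scalar or vector polynomial of degree $d$ obeys

$$(\mathbb E|f|^q)^{1/q}\le(q-1)^{d/2}\|f\|\qquad(q\ge2). \tag{3}$$

Throughout, $\alpha\in(0,2)$ is fixed and $n_*=(\ln\ln N)^3$. The lemmas allow any $p$ with $|p-\alpha N|\le\sqrt N$. All polynomials in the patterns will have degree $O(n_*)$. Hence (3) gives $\|fg\|\le N^{o(1)}\|f\|\|g\|$, and it gives $|f|\le N^{o(1)}\|f\|$ outside an event of probability $\exp(-\ln^2N)$.

We write $f\approx g$ for $\|f-g\|\le N^{-1/2+o(1)}$. With high probability, that is with probability $1-o(1)$, polynomially many such relations between polynomials then hold pointwise and simultaneously. All estimates involving a rule $K$ are uniform in $K$.

### 2.2. Tree polynomials

Consider the complete bipartite graph between sites $i\le N$ and patterns $\mu\le p$. For an edge set $S$ put $\xi^S=\prod_{(\mu,i)\in S}\xi_i^\mu$.

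A *labelled tree* $t$ is a subtree with a distinguished site of degree one, its *root*, in which all other sites have degree two. The pattern next to the root is its *top*. Suppressing the sites and forgetting the labels leaves a tree rooted at the top, called the *shape* $\tau$ of $t$. If $\tau$ has $n=|\tau|$ vertices, then $t$ has $n$ patterns, $n$ sites and $2n-1$ edges. Deleting the root from a labelled tree with top $\mu$ leaves a *crown at $\mu$* of the same shape.

With falling factorials $(N)_n$, the numbers of labelled trees of shape $\tau$, and of such crowns at a given $\mu$, are

$$A_\tau=\frac{(N)_n(p)_n}{|\mathrm{Aut}\,\tau|},\qquad B_\tau=\frac{A_\tau}{p(N-n+1)} .$$

Summing over trees and crowns of shape $\tau$, define

$$X_i^\tau=A_\tau^{-1/2}\sum_{t\text{ with root }i}\xi^t,\qquad F_\mu^\tau=B_\tau^{-1/2}\sum_{\text{crowns }f\text{ at }\mu}\xi^f,\qquad Z_\mu^\tau=\xi^\mu\cdot\mathbb E_\mu X^\tau . \tag{4}$$

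These play the roles of connections, embedding strengths and cavity fields. The one-vertex shape $\bullet$ gives Hebb's rule, and $F_\mu^\bullet=1$.

Let $\mathcal H$ be the space of square-summable vectors $c=(c_\tau)$ indexed by shapes. Let $\mathcal H_n$ be the subspace supported on $|\tau|=n$, and let $c^{(n)}$ be the component of $c$ in it. We write $X(c)=\sum c_\tau X^\tau$, and likewise $F_\mu(c)$ and $Z_\mu(c)$. The $X^\tau$ are orthonormal, and $X^\tau$ is homogeneous of degree $2|\tau|-1$.

### 2.3. The Gaussian description

Introduce one real variable $z_\tau$ for each shape, and put $z(c)=\sum c_\tau z_\tau$. Brackets $\langle\cdots\rangle$ denote averages over independent standard Gaussian variables. Let $H_j=\mathrm{He}_j/\sqrt{j!}$ be the orthonormal Hermite polynomials. If the top of $\tau$ carries $k_\sigma$ subtrees of each shape $\sigma$, define

$$U_\tau(z)=\prod_\sigma H_{k_\sigma}(z_\sigma),\qquad h_\tau(z)=z_\tau+\alpha^{-1/2}U_\tau(z), \tag{5}$$

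and extend linearly to $U_c$ and $h_c$. The $U_\tau$ form an orthonormal basis of the polynomials in $z$.

Multilinearity of Wick products [18] gives the following fact. If $g_n\in\mathcal H_n$ are unit vectors, then

$$\prod_nH_{j_n}(z(g_n))=U_c\quad\text{for a unit vector }c\in\mathcal H_{1+\sum_n nj_n}, \tag{6}$$

and different multi-indices give orthogonal vectors $c$. We call $\sum_n nj_n$ the *weight* of this Hermite product.

Call $c$ *admissible* if it is supported on $|\tau|\le n_*$ and $|c|\le N^{o(1)}$. Write $Z_\mu=(Z_\mu^\tau)_\tau$.

**Lemma 1.** *For admissible $c$:*

(a) $F_\mu(c)\approx U_c(Z_\mu)$.

(b) $\xi^\mu\cdot X(c)\approx h_c(Z_\mu)$.

(c) $p^{-1}\sum_\mu F_\mu(c)\,\xi^\mu\approx X(b)$, *where* $b_\tau=\langle U_ch_\tau\rangle$.

(d) $|X(c)|^2\approx|c|^2$.

(e) *If $c_\tau=0$ for $|\tau|\le k$, then $X(c)\cdot K\approx0$ for every rule $K$ of degree $2k$ with $\|K\|=1$.*

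The proof is in appendix A. Since $\|\Delta_\mu X(c)\|^2\le n_*|c|^2/p$, part (d) also holds for $\mathbb E_\mu X(c)$. Apply Hoeffding's inequality to $\xi^\mu$ with the other patterns fixed. For an admissible unit vector $g$ this gives, with high probability,

$$\max_\mu|Z_\mu(g)|\le2\sqrt{\ln N}. \tag{7}$$

## 3. The connections of maximal stability

In this section we expand the optimal connections in tree polynomials. Let $J^*$ be the unit vector that maximizes $\min_\mu\xi^\mu\cdot J$, and put $J^*=0$ if this maximum is not positive.

### 3.1. The series

Let $\phi$ and $\Phi$ be the Gaussian density and distribution function. Gardner's stability $\kappa>0$ solves

$$\alpha\langle(\kappa-z)_+^2\rangle=\alpha\big[(1+\kappa^2)\Phi(\kappa)+\kappa\phi(\kappa)\big]=1. \tag{8}$$

The coefficients $a_j=\langle(\kappa-z)_+\mathrm{He}_j(z)\rangle$ are

$$a_0=\kappa\Phi(\kappa)+\phi(\kappa),\qquad a_1=-\Phi(\kappa),\qquad a_j=\phi(\kappa)\mathrm{He}_{j-2}(\kappa)\quad(j\ge2).$$

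Let $d(\mu)$ be the number of children of a pattern $\mu$ in a tree. Summing over labelled trees with root $i$ and at most $k$ patterns, put

$$J_i^{[k]}=\sum_t\xi^t\prod_{\mu\in t}\frac{a_{d(\mu)}}N=\frac{a_0}N\sum_\mu\xi_i^\mu+\frac{a_0a_1}{N^2}\sum_{\mu\ne\nu}\sum_{j\ne i}\xi_i^\mu\xi_j^\mu\xi_j^\nu+\cdots \tag{9}$$

By (8), the numbers $\alpha a_j^2/j!$ form a probability distribution with mean $\alpha\Phi(\kappa)<1$. Let $\mathcal T$ be the Galton–Watson tree with this offspring distribution. It is finite with probability one.

**Theorem 1.** *Let $0<\alpha<2$ and $p=\lfloor\alpha N\rfloor$.*

(i) *For each fixed $k$,*
$$\lim_{N\to\infty}\|J^*-J^{[k]}\|^2=\mathrm{Prob}(|\mathcal T|>k).$$
*No sequence of rules of degree $2k$ has a smaller limiting error.*

(ii) *For each $\kappa'<\kappa$ there is a rule $K$ of degree $O(\ln\ln N)$ such that $\min_\mu\xi^\mu\cdot K/|K|\ge\kappa'$ with high probability.*

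### 3.2. Proof of theorem 1

*A fixed point.* Let $w(z)$ satisfy $\langle w^2\rangle=1$ and $\langle w'^2\rangle<1$. Put $w_j=\langle w\,\mathrm{He}_j\rangle$ and

$$c_\tau[w]=|\mathrm{Aut}\,\tau|^{-1/2}\prod_{v\in\tau}w_{d(v)} .$$

Then $c_\tau^2$ is the probability of the shape $\tau$ in the Galton–Watson process with offspring distribution $w_j^2/j!$. This process has mean offspring $\langle w'^2\rangle<1$, so $|c|=1$. For a unit vector $c$,

$$\frac{\mathrm{He}_j(z(c))}{j!}=\sum_{\sum k_\sigma=j}\ \prod_\sigma\frac{c_\sigma^{k_\sigma}\mathrm{He}_{k_\sigma}(z_\sigma)}{k_\sigma!}.$$

Comparing coefficients gives $U_c=w(z(c))$ in mean square.

The function $w^*=\sqrt\alpha(\kappa-z)_+$ defines in this way a vector $c^*$. Its truncation $c^*_{\le k}$ to sizes at most $k$ satisfies $\|J^{[k]}-X(c^*_{\le k})\|\to0$.

*A polynomial majorant.* For $0<\kappa'<\kappa$ close to $\kappa$ there is a polynomial $w$ with

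$$w\ge\sqrt\alpha(\kappa'-z)_+,\qquad\inf w>0,\qquad\langle w^2\rangle=1, \tag{10}$$

chosen so that $w$ and $w'$ tend to $w^*$ and its derivative in mean square as $\kappa'\to\kappa$.

To construct it, mollify $\sqrt\alpha(\kappa'-z)_+$ slightly with a symmetric kernel. By convexity the result $f$ is a majorant. Any bounded continuous function can be approximated by polynomials uniformly with weight $\mathrm e^{-z^2/20}$ [19]. Applying this to $f'$ and integrating gives a polynomial $P$ with $|f-P|+|f'-P'|\le\eta\,\mathrm e^{z^2/10}$, for any chosen $\eta>0$.

Add to $P$ a Taylor polynomial of $2\eta\,\mathrm e^{z^2/10}$. These Taylor polynomials increase with their order, converge locally uniformly and eventually outgrow $f-P$ at infinity. So for high order the sum majorizes $f$. For small $\eta$ its mean square is below one, and adding a small positive constant gives (10).

*The fields.* Take $\kappa'$ so close to $\kappa$ that $\langle w'^2\rangle<1$, and let $c=c[w]$. A subcritical process with bounded offspring has total size with an exponential tail. Hence the truncation $c'$ of $c$ at a suitable size $O(\ln\ln N)$ obeys $|c-c'|\le1/\ln N$.

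Define $c^+$ by the polynomial identity $U_{c^+}=w(z(c'))$. It is supported on sizes $O(\ln\ln N)$, and

$$|c^+-c|^2=\big\langle[w(z(c'))-w(z(c))]^2\big\rangle=O(\ln^{-2}N).$$

By (10), for every $z$,

$$h_{c^+}=z(c')+\alpha^{-1/2}w(z(c'))+z(c^+-c')\ge\kappa'+z(c^+-c').$$

Lemma 1(b),(d) and (7) show that, with high probability, $X(c^+)$ has length $1+o(1)$ and all its fields are at least $\kappa'-o(1)$. This proves (ii). It also shows that $\min_\mu\xi^\mu\cdot J^*\ge\kappa'-o(1)$.

*Comparison with $J^*$.* By lemma 1(a) and (10), all $F_\mu(c^+)$ are positive with high probability. Their average tends to $w_0$ by (1) and (2), because $\mathbb E_\mu F_\mu(c^+)=c^+_\bullet\to w_0$. Lemma 1(c) and Gaussian integration by parts give, in mean square,

$$\frac1p\sum_\mu F_\mu(c^+)\xi^\mu=(w_1+\alpha^{-1/2})X(c^+)+o(1).$$

The prefactor is positive when $w$ is close to $w^*$. Taking the inner product with $J^*$, we obtain with high probability

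$$J^*\cdot X(c^+)\ge\frac{\kappa'w_0}{w_1+\alpha^{-1/2}}-o(1).$$

As $\kappa'\to\kappa$ the fraction tends to $\alpha\kappa a_0/(1+\alpha a_1)$, which equals one by (8). Thus $\limsup_N\|J^*-X(c^+)\|$ can be made arbitrarily small.

Also $c[w]\to c^*$ coordinatewise, and hence in norm, since these are unit vectors. Orthonormality of the $X^\tau$ now gives

$$\|J^*-J^{[k]}\|^2\to\sum_{|\tau|>k}(c^*_\tau)^2=\mathrm{Prob}(|\mathcal T|>k).$$

The omitted $X^\tau$ are orthogonal to all rules of degree $2k$, which completes the proof of (i). ∎

## 4. The minimal degree

In this section we find the degree at which error-free storage becomes possible. The threshold is governed by distributions of cavity fields under which no tree polynomial has a positive mean field.

### 4.1. Obstructions

An *obstruction* at load $\alpha$ is a probability distribution $\rho$ of $z=(z_\tau)$, with all moments finite, such that $\langle h_\tau\rangle_\rho=0$ for every shape $\tau$. In terms of its means $m_\tau=\langle z_\tau\rangle_\rho$, this says

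$$\langle U_c\rangle_\rho=-\sqrt\alpha\;m\cdot c\qquad\text{for all finitely supported }c. \tag{11}$$

Define

$$\lambda(\alpha)=\inf_{\text{obstructions }\rho}\ \limsup_{n\to\infty}|m^{(n)}|^{2/n}. \tag{12}$$

**Theorem 2.** *Let $0<\alpha<2$ and $p=\lfloor\alpha N\rfloor$. Then*

$$\max\{2/\alpha,\ \mathrm e/\alpha-1\}\le\lambda(\alpha)\le\mathrm e/\alpha. \tag{13}$$

*Put $D_N=2\ln\ln N/\ln\lambda(\alpha)$. For every fixed $\epsilon\in(0,1)$, as $N\to\infty$:*

(i) *Some rule of degree at most $(1+\epsilon)D_N$ stores the patterns with probability tending to one.*

(ii) *The probability of storing the patterns tends to zero uniformly over all rules of degree at most $(1-\epsilon)D_N$.*

We first record a moment bound. If a random variable $y$ has $|\mathbb E H_j(y)|\le CA^j$ for all $j$, with $A\ge1$, then

$$\mathbb E\,y^{2j}\le(C'jA^2)^j . \tag{14}$$

This follows from Cauchy–Schwarz, since the squared Hermite coefficients of $z^{2j}$ sum to $\langle z^{4j}\rangle\le(4j)^{2j}$.

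*Proof of (13).* Take the $z_\tau$ independent Gaussian, with unit variance and means

$$m_\tau=(-\alpha^{-1/2})^{|\tau|}\,|\mathrm{Aut}\,\tau|^{-1/2}.$$

Since $\langle\mathrm{He}_j(z+a)\rangle=a^j$, this is an obstruction. Cayley's formula gives $|m^{(n)}|^2=\alpha^{-n}n^{n-1}/n!$, so $\lambda\le\mathrm e/\alpha$.

For the lower bounds, let $0<r<1$ with $r\lambda<1$, and take an obstruction whose growth rate in (12) is below $1/r$. Replace $z_\tau$ by $r^{|\tau|/2}z_\tau+(1-r^{|\tau|})^{1/2}z'_\tau$, with independent standard Gaussian $z'_\tau$. This multiplies the mean of $z_\tau$ by $r^{|\tau|/2}$ and that of $U_\tau$ by $r^{(|\tau|-1)/2}$. The new distribution $\rho'$ therefore satisfies (11) at load $\beta=\alpha/r$. Its mean vector $m'$ is non-zero and square-summable.

Let $y=z(g)$ for a finitely supported unit vector $g$. By (11) and Bessel's inequality, $\sum_j\langle H_j(y)\rangle_{\rho'}^2\le\beta|m'|^2$. These numbers are thus the Hermite coefficients of a square-integrable function. That function is the density of $y$ relative to the Gaussian measure: the two measures have the same moments and, using (14), finite exponential moments. Hence, for square-integrable $\varphi$,

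$$\langle\varphi(y)\rangle_{\rho'}^2\le\beta|m'|^2\langle\varphi^2\rangle.$$

Let $g\to m'/|m'|$, so that the mean of $y$ tends to $|m'|$. The choice $\varphi=y_+$ gives $\beta\ge2$. Since $r$ was arbitrary, $\lambda\ge2/\alpha$.

Next take $\varphi=\mathrm e^{uy}$. The variable $y$ contains independent Gaussian noise of variance at least $1-r$, so Jensen's inequality gives

$$\beta|m'|^2\ge\max_u\exp\big[2u|m'|-(1+r)u^2\big]=\exp\frac{|m'|^2}{1+r}\ge\frac{\mathrm e\,|m'|^2}{1+r}.$$

Thus $1+1/r\ge\mathrm e/\alpha$. Letting $r\to1/\lambda$ completes the proof. ∎

### 4.2. Rules above the threshold

To prove (i) we obtain a rule of bounded degree by convex duality, and then amplify it. Fix $1<\Lambda<\lambda$ and put $\ell_n=4\Lambda^{(n+1)/2}$.

*The starting rule.* Let $\mathcal C_k$ be the closed convex hull of the points $(h_\tau(z),z_\tau)_{|\tau|\le k}$ as $z$ varies. Let $\mathcal B_k$ be the compact convex set of points $(0,m)$ with $|m^{(n)}|\le\ell_n$ for all $n\le k$.

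Suppose these sets meet for every $k$. Then there are finitely supported distributions $\rho_k$ under which, for sizes up to $k$, the means of the $h_\tau$ are at most $1/k$ in modulus and $|m^{(n)}|\le\ell_n+1/k$. Since $U_\tau=\sqrt\alpha(h_\tau-z_\tau)$, each moment stays bounded as $k\to\infty$. A diagonal subsequence therefore converges, with all its moments, to an obstruction with $|m^{(n)}|\le\ell_n$ for every $n$. This contradicts $\Lambda<\lambda$.

So for some $k_0$ the two sets are strictly separated. After rescaling, there are vectors $c$ and $b$, supported on sizes at most $k_0$, with $h_c(z)+z(b)\ge1+\sum_n|b^{(n)}|\ell_n$ for all $z$. Writing $b^{(n)}=\beta_ng_n$ with $\beta_n\ge0$ and unit vectors $g_n\in\mathcal H_n$, we get

$$h_c(z)\ge1+\sum_{n\le k_0}\beta_n\,[\ell_n-z(g_n)]\qquad\text{for all }z. \tag{15}$$

The field can now be negative only if one of $k_0$ cavity fields exceeds its level $\ell_n$. None of these objects depends on $N$.

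*Raising the levels.* Consider a term $\ell-z(g)$, with $g\in\mathcal H_n$ a unit vector. Let $j$ be even, and suppose that the tangent to $H_j$ at $\ell$ has positive slope and lies below $H_j$ everywhere. This holds for every $\ell>0$ if $j=2$, and for all large $\ell$ if $j$ is any fixed even number.

By (6), $H_j(z(g))=-U_{g'}$ for a unit vector $g'\in\mathcal H_{jn+1}$. The tangent inequality then reads

$$[\ell-z(g)]-\gamma h_{g'}(z)\ge\gamma\,[\ell'-z(g')],\qquad\gamma=\frac{\sqrt\alpha}{H_j'(\ell)},\quad\ell'=\frac{H_j(\ell)}{\sqrt\alpha}. \tag{16}$$

So subtracting a multiple of $g'$ from $c$ replaces a term of (15) of size $n$ and level $\ell$ by one of size $jn+1$ and level $\ell'$. For $j=2$ and $\ell\ge\ell_n$ we have $\gamma\le1$ and $\ell'\ge\ell^2/4\ge\ell_{2n+1}$.

Put $k=\lfloor(1+\epsilon)D_N/2\rfloor$ and fix a large integer $M$. Apply (16) with $j=2$ to each term of (15) until its size $n$ lies between $k/(3M)$ and $k/M$. Then apply it once more, with the largest even $j$ for which $jn+1\le k$. Here $j\le3M$ and $\ell\to\infty$, so for large $N$ this step is allowed and has $\gamma\le1$.

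Since $jn\ge k(1-2/M)$, every final level obeys

$$\ell'^2\ge\mathrm{const}\cdot\Lambda^{k(1-2/M)}.$$

For $\Lambda$ close enough to $\lambda$ and $M$ large enough, this exceeds $4\ln N$ for large $N$.

The final vector $c$ is supported on sizes at most $k$ and has norm $O(\ln k)$. By (7), applied to the at most $k_0$ final unit vectors, $h_c(Z_\mu)\ge1$ for all $\mu$ with high probability. By lemma 1(b) the rule $X(c)$, of degree $2k-1$, stores the patterns. ∎

### 4.3. Rules below the threshold

To prove (ii) we construct a positive combination of the patterns that is almost orthogonal to any given rule of low degree.

Put $k=\lceil(1-\epsilon)D_N/2\rceil$ and $d=2k+1$. Choose $\Lambda>\lambda$ so that $\Lambda^k\le(\ln N)^{1-\epsilon/2}$ for large $N$. Call a function on $\mathbb R^k$ *tame* if it and its partial derivatives up to order $d+3$ are continuous and bounded by $N^{o(1)}$.

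**Lemma 2.** *There are unit vectors $g_n\in\mathcal H_n$, $n\le k$, and a tame function $L\ge N^{-o(1)}$ such that*

$$\big\langle L\big(z(g_1),\dots,z(g_k)\big)\,h_\tau\big\rangle=0\qquad\text{for all }|\tau|\le k. \tag{17}$$

*Proof.* Take an obstruction $\rho$ with $m_n:=|m^{(n)}|\le C\Lambda^{n/2}$ for all $n$. By (11), the path with $n$ vertices, rooted at one end, has mean $(-\alpha^{-1/2})^n$. So $m_n>0$, and we may put $y_n=z(m^{(n)})/m_n$.

For a random vector $x\in\mathbb R^k$, let $R_n(x)^2$ be the sum of the squared means of all Hermite products of weight $n$ in $x$. By (6), (11) and Bessel's inequality, the vector $x=(y_1,\dots,y_k)$ satisfies

$$\mathbb E\,x_{n+1}\ge\alpha^{-1/2}R_n(x)\qquad(0\le n<k). \tag{18}$$

The same equations give $|\langle H_j(y_n)\rangle_\rho|\le C'\Lambda^{kj/2}$. So (14) applies to each $y_n$ with $A=\Lambda^{k/2}$.

We next make the distribution smooth. Put $\delta=\mathrm e^{-k^5}$, and $s_n=\delta^{1/2}\mathrm e^{nk^3}$ for $0\le n\le k$. By (14) with $j=k^5$, there is a cube of side $O(k^{5/2}\Lambda^{k/2})$, centred at zero, outside which $y$ lies with probability at most $k\delta$. Let $\tilde y$ equal $y$ inside this cube and zero outside. Let $\zeta$ have independent components, each a sum of $d+5$ independent uniform variables on $[-1,1]$. Define

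$$x=\tilde y+\delta\zeta+(s_1,\dots,s_k)$$

with probability $1-\delta$, and let $x$ be standard Gaussian otherwise.

A Hermite product of weight $n\le k$ involves only the first $n$ coordinates and has degree at most $k$. By (14), its value and gradient within distance one of $y$ have mean square $\mathrm e^{O(k^2)}$. There are at most $2^k$ such products. Hence

$$R_n(x)\le R_n(y)+\mathrm e^{O(k^2)}s_n,\qquad\mathbb E\,x_{n+1}\ge\mathbb E\,y_{n+1}+\tfrac12s_{n+1}-\mathrm e^{O(k^2)}s_0 .$$

Since $s_{n+1}=\mathrm e^{k^3}s_n$, the inequalities (18) still hold for large $N$.

Let $L$ be the density of $x$ relative to the Gaussian measure. Then $L\ge\delta=N^{-o(1)}$. The function $L-\delta$ is supported where $|x|^2=O(k^6\Lambda^k)$. The density of $\delta\zeta$ has derivatives up to order $d+3$ bounded by $\delta^{-k-d-3}$. Thus $L$ and these derivatives of $L$ are at most $\exp O(k^6\Lambda^k)=N^{o(1)}$, so $L$ is tame.

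We now turn (18) into equalities. For $n=0,\dots,k-1$ in turn, replace $x_{n+1}$ by $\theta x_{n+1}+\sqrt{1-\theta^2}\,z'$, with a fresh Gaussian $z'$. Choose $\theta\in[0,1]$ to give equality at level $n$. This leaves $R_0,\dots,R_n$ and the means of the other coordinates unchanged, and it cannot increase the later $R$'s. On $L$ it acts as an Ornstein–Uhlenbeck average, which preserves the lower bound and tameness.

Finally, let $L_n$ be the part of weight $n$ in the Hermite expansion of $L$. Its norm is $R_n$. By (6) we can define unit vectors $g_{n+1}\in\mathcal H_{n+1}$ recursively through

$$L_n\big(z(g_1),\dots,z(g_n)\big)=-R_n\,U_{g_{n+1}} .$$

For $c\in\mathcal H_{n+1}$ we then have

$$\langle Lh_c\rangle=\big(\mathbb E\,x_{n+1}-\alpha^{-1/2}R_n\big)\,g_{n+1}\cdot c=0. \qquad ∎$$

Put $G_\mu=(Z_\mu(g_1),\dots,Z_\mu(g_k))$, and let $\bar L$ be the Hermite expansion of $L$ cut off at total degree $d$. Call a rule $K$ *regular* if $\|K\|=1$ and $\|\Delta_\mu K\|^2\le N^{-1/10}$ for all $\mu$. Appendix B proves the next two lemmas.

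**Lemma 3.** *If the $f_\mu$ are polynomials of degree at most $d$ with $p^{-1}\sum_\mu\|f_\mu\|^2\le N^{o(1)}$, then*
$$\frac1p\sum_\mu(L-\bar L)(G_\mu)\,f_\mu\approx0 .$$

**Lemma 4.** *Let $K$ be a rule of degree $D=O(\ln\ln N)$, with $D\ge1$.*

(a) $p^{-1}\sum_\mu\|\xi^\mu\cdot K\|^2\le CD\|K\|^2$.

(b) *One can adaptively reveal at most $\frac12\sqrt N$ patterns so that, with high probability, $K$ as a function of the remaining patterns is zero or a positive multiple of a regular rule.*

(c) *If $K$ is regular, then $p^{-1}\sum_\mu|\xi^\mu\cdot K|\ge N^{-1/10}$ with high probability.*

*Proof of theorem 2(ii).* Let $K$ have degree $2k$. Condition on the patterns revealed in lemma 4(b), and ask only that the others be stored. They are still independent and uniform, and their number is within $\sqrt N$ of $\alpha N$. The zero rule fails, so we may assume that $K$ is regular.

Put $f_\mu=\xi^\mu\cdot K$. Write $\bar L(z(g_1),\dots,z(g_k))=U_c$. This $c$ is supported on sizes at most $dk+1$ and has norm at most $N^{o(1)}$, so it is admissible.

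Let $b_\tau=\langle U_ch_\tau\rangle$. For $|\tau|\le k$ the polynomial $h_\tau$ has degree below $d$. Replacing $L$ by $\bar L$ therefore does not affect (17), and $b_\tau=0$ for these shapes.

Lemmas 3 and 4(a), followed by parts (a), (c) and (e) of lemma 1, give

$$\frac1p\sum_\mu L(G_\mu)f_\mu\approx\frac1p\sum_\mu\bar L(G_\mu)f_\mu\approx\Big(\frac1p\sum_\mu F_\mu(c)\xi^\mu\Big)\cdot K\approx X(b)\cdot K\approx0. \tag{19}$$

So the left-hand side is below $N^{-1/4}$ with high probability. If all $f_\mu$ are positive, however, it is at least $N^{-o(1)}p^{-1}\sum_\mu|f_\mu|$. By lemma 4(c) this last quantity is at least $N^{-1/10-o(1)}$ with high probability. Hence the probability that all $f_\mu$ are positive tends to zero. ∎

## 5. Discussion

For random extensive training sets, the two questions left by [6] have definite answers. The optimal connections have an explicit expansion (9) that begins with Hebb's rule, and a bounded number of terms approximates them to any fixed mean square accuracy. Storing every pattern is more demanding. No formula of bounded degree does it at any fixed positive load, but a degree of order $\ln\ln N$ suffices at every load below capacity.

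The double logarithm has a simple origin. The largest of $p$ cavity fields is of order $\sqrt{\ln N}$. Allowing one more pattern per tree multiplies the best attainable squared signal-to-noise ratio by about $\lambda(\alpha)$. Branching trees are essential here. With paths alone, which correspond to polynomials in the pattern correlation matrix, the field (5) is Gaussian and the best such ratio is $\sum_{n\le k}\alpha^{-n}$. This stays bounded for $\alpha>1$, whereas $\lambda\ge2/\alpha$.

Some questions remain. The bounds (13) show that $\alpha\lambda(\alpha)\to\mathrm e$ as $\alpha\to0$, but we have no closed form for $\lambda$. We expect that $\lambda\to1$ as $\alpha\to2$, but have not proved it. The rules that attain the sharp constant start from a finite-dimensional separation argument, so they are less explicit than (9). Our results are asymptotic, and they do not cover biased patterns or outputs generated by a teacher.

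## Appendix A. Counting trees

We prove lemma 1. There are at most $4^n$ shapes of size $n$, and any factor $n_*^{O(n_*)}$ is $N^{o(1)}$. It therefore suffices to treat single shapes, or pairs of shapes in (d). Let $[\sigma]$ be $\sigma$ with a new top added. Then $U_{[\sigma]}=z_\sigma$ and $Z_\mu^\sigma=(1+O(n_*/N))F_\mu^{[\sigma]}$.

*Part (a).* Consider a moment $\mathbb E\prod_aF_\mu^{\tau_a}$ whose crowns have $e=O(n_*)$ edges in total. The normalizing factor is $N^{-e/2+o(1)}$. A tuple of crowns contributes only if every edge is used an even number of times. Its union is then a connected graph with at most $e/2$ edges, and so has at most $e/2$ vertices other than $\mu$. Tuples with fewer vertices contribute $N^{-1+o(1)}$ in all.

In the remaining tuples the union is a tree and each edge is used exactly twice. A branch at $\mu$ that uses an edge also uses the whole path from $\mu$ to that edge. So the branches come in identical pairs, and different pairs meet only at $\mu$. The two members of a pair belong to different crowns.

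With the normalization (4), each such pairing contributes $\prod_a\prod_\sigma(k_\sigma(\tau_a)!)^{-1/2}$, up to a relative error $N^{-1+o(1)}$. This is Wick's formula [18] for $\langle\prod_aU_{\tau_a}\rangle$. Expanding $\|F_\mu^\tau-U_\tau(Z_\mu)\|^2$ into such moments, we find its Gaussian value, zero, up to $N^{-1+o(1)}$.

*Part (b).* Let $n=|\tau|$, and split the trees in $\xi^\mu\cdot X^\tau$ into three classes.

- Trees that avoid $\mu$ give $Z_\mu^\tau$.
- In trees with top $\mu$ the root edge cancels. Each crown arises $N-n+1$ times, which gives $\sqrt{(N-n+1)/p}\,F_\mu^\tau\approx\alpha^{-1/2}F_\mu^\tau$.
- The other trees number at most $nA_\tau/p$. Each acquires a new edge from $\mu$ to its root, and each resulting edge set arises at most $n$ times. Their contribution has squared norm at most $n^2/p$.

Now use (a).

*Part (c).* The $i$th component of $p^{-1}\sum_\mu F_\mu^\tau\xi^\mu$ is a sum of terms $\xi_i^\mu\xi^f$. Again there are three classes.

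- Crowns that avoid $i$ give $\sqrt{(N-n+1)/p}\,X_i^\tau$.
- If $\tau=[\sigma]$ and $i$ is the neighbour of $\mu$, the edge $(\mu,i)$ cancels and $\mu$ disappears. Summing over $\mu$ gives $(1+O(n/N))X_i^\sigma$.
- There are at most $npB_\tau$ other triples $(\mu,f,i)$. In each the resulting edge set still touches $\mu$, so for given $i$ it arises at most $n$ times. Their contribution has squared norm at most $n^2/p$.

This is the claim, because $\langle U_\tau h_\sigma\rangle=\delta_{\tau,[\sigma]}+\alpha^{-1/2}\delta_{\tau,\sigma}$.

*Part (e).* Write $K_i=\sum_S\hat K_i(S)\xi^S$, and let $n=|\tau|>k$. Then

$$X^\tau\cdot K=A_\tau^{-1/2}\sum_{t,S}\hat K_{\mathrm{root}(t)}(S)\,\xi^{t\triangle S}.$$

Since $|S|\le2k<2n-1$, we always have $t\not\subseteq S$. Let $V_1$ consist of the root and the vertices of $t$ touched by $S$. Let $V_2$ consist of the vertices of $t$ touched by $t\triangle S$. Both sets are non-empty, and each edge of $t$ lies within one of them. As $t$ is connected, they intersect. So their sizes satisfy $v_1+v_2\ge2n+1$.

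Fix $v_1$ and $v_2$. For given $(i,S)$ there are at most $N^{2n-v_1+o(1)}$ trees $t$. For given $t\triangle S$ there are at most $N^{2n-v_2+o(1)}$ trees $t$, and each determines $(i,S)$. The norm of a non-negative matrix is at most the geometric mean of its largest row sum and largest column sum. These terms therefore have norm at most

$$A_\tau^{-1/2}N^{(4n-v_1-v_2)/2+o(1)}\|K\|\le N^{-1/2+o(1)}.$$

Summing over $v_1$ and $v_2$ proves (e).

*Part (d).* Apply the same count with $K=X^\sigma$, where $|\sigma|\le|\tau|$. It bounds all terms with $t\not\subseteq S$. In the remaining terms $S=t$, with the same root, and these sum to $\delta_{\sigma,\tau}$. ∎

## Appendix B. Estimates for arbitrary polynomials

### B.1. Proof of lemma 3

Put $\psi=L-\bar L$. Its derivatives up to order $d+3$ are bounded by $N^{o(1)}(1+|x|)^d$. By Gaussian integration by parts, those of order at most $d$ have Gaussian mean zero. Put $Y_\mu=\psi(G_\mu)f_\mu$. We treat $\mathbb E_\mu Y_\mu$ and $\Delta_\mu Y_\mu$ separately.

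Write $G_\mu=\sum_i\xi_i^\mu u_i$, where the vectors $u_i=(\mathbb E_\mu X_i(g_n))_{n\le k}$ depend only on the other patterns. By symmetry among the sites, lemma 1(d) and (3),

$$\max_i|u_i|\le N^{-1/2+o(1)},\qquad\Big|\sum_iu_iu_i^{\mathsf T}-I\Big|\le N^{-1/2+o(1)}.$$

These bounds fail with probability smaller than any power of $N$. By Hölder's inequality and (3), that event contributes negligibly.

For a set $S$ of $j\le d$ sites,

$$\mathbb E_\mu\Big[\psi(G_\mu)\prod_{i\in S}\xi_i^\mu\Big]=\mathbb E'\,\nabla^j\psi\Big(\sum_{i\notin S}\xi_i^\mu u_i+\sum_{i\in S}\theta_iu_i\Big)\big[(u_i)_{i\in S}\big].$$

Here $\mathbb E'$ averages over $\xi^\mu$ and over independent uniform $\theta_i\in[-1,1]$.

We replace the argument of $\nabla^j\psi$ by a standard Gaussian vector in three steps. First drop the terms with $i\in S$. Then replace the signs by Gaussians one at a time, at a total cost $N^{o(1)}\sum_i|u_i|^3$ by Taylor's theorem. Finally correct the covariance. Each step changes the entries of the averaged tensor by at most $N^{-1/2+o(1)}$, and the final average is zero.

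The squares of the above coefficients, summed over $|S|\le d$, are therefore at most

$$N^{-1+o(1)}\sum_{j\le d}\Big(k\sum_i|u_i|^2\Big)^j=N^{-1+o(1)}.$$

Since $f_\mu$ has degree at most $d$, Cauchy–Schwarz gives $\|\mathbb E_\mu Y_\mu\|\le N^{-1/2+o(1)}\|f_\mu\|$.

For the other part, resample pattern $\nu$. The mean value theorem, Hölder's inequality and (3) give

$$\|\Delta_\nu Y_\mu\|\le N^{o(1)}\big(\|\Delta_\nu f_\mu\|+\|f_\mu\|\,\|\Delta_\nu G_\mu\|\big).$$

By (1) and (2), $\|\sum_\mu\Delta_\mu Y_\mu\|^2\le N^{o(1)}\sum_\mu\|f_\mu\|^2\le N^{1+o(1)}$. Adding the two parts and dividing by $p$ proves the lemma. ∎

### B.2. Proof of lemma 4

*Part (a).* For a rule $K$ in multilinear form, write $\xi^\mu\cdot K=Q_\mu^+K+Q_\mu^-K$. The first part collects the monomials that gain a factor $\xi_i^\mu$, and the second those that lose one. Then

$$\|\mathbb E_\mu K\|^2\le\|Q_\mu^+K\|^2\le(D+1)\|K\|^2,\qquad\|Q_\mu^-K\|^2\le N\|\Delta_\mu K\|^2. \tag{B1}$$

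The lower bound comes from the monomials with exactly one factor from pattern $\mu$. The upper bounds follow from Cauchy–Schwarz. Together with (1) they prove (a).

*Part (b).* We use a simple form of the regularity argument of [20]. Normalize $\|K\|=1$ and reveal all patterns with $\|\Delta_\mu K\|^2>N^{-1/4}$. By (1) there are at most $DN^{1/4}$ of them. Let $K'$ be the restricted rule, with norms taken over the unrevealed patterns.

By (3), $\|K'\|^2$ has mean one and second moment at most $9^D$. The Paley–Zygmund inequality shows that $\|K'\|^2\ge\frac12$ with probability at least $9^{-D}/4$. Also, summing over the unrevealed patterns,

$$\sum_\mu\mathbb E\|\Delta_\mu K'\|^4\le9^D\sum_\mu\|\Delta_\mu K\|^4\le9^DDN^{-1/4}.$$

So the probability that some $\|\Delta_\mu K'\|^2$ exceeds $\frac12N^{-1/10}$ is at most $N^{-1/20+o(1)}$. Hence $K'$ is a multiple of a regular rule with probability at least $9^{-D}/5=N^{-o(1)}$.

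Repeat this step until it succeeds or the rule vanishes, for at most $N^{1/5}$ rounds. The probability that neither happens is $o(1)$. At most $DN^{9/20}\le\frac12\sqrt N$ patterns are revealed.

*Part (c).* Put $f_\mu=\xi^\mu\cdot K$, and let $K^{(j)}$ be the homogeneous part of $K$ of degree $j$. Let $\Gamma$ be the set of patterns $\mu$ with

$$\|\Delta_\mu K^{(j)}\|^2\le(2D^2/p)\|K^{(j)}\|^2\qquad\text{for all }j.$$

By (1), $|\Gamma|\ge p/2$. For $\mu\in\Gamma$, (B1) gives $\|f_\mu\|\le CD$. The part of $f_\mu$ of degree $j+1$ is $Q_\mu^+K^{(j)}+Q_\mu^-K^{(j+2)}$, so (B1) also gives

$$\tfrac12\|K^{(j)}\|\le\|f_\mu\|+CD\|K^{(j+2)}\|.$$

Downward induction on $j$ yields $\|f_\mu\|\ge(C'D)^{-D}=N^{-o(1)}$.

The polynomial $Y=p^{-1}\sum_{\mu\in\Gamma}f_\mu^2$ thus has mean at least $N^{-o(1)}$. For $\mu\ne\nu$ we have $\Delta_\nu f_\mu=\xi^\mu\cdot\Delta_\nu K$. Resample pattern $\nu$, and use (3), part (a) for $\Delta_\nu K$, and regularity. This gives

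$$\|\Delta_\nu Y\|^2\le N^{o(1)}\frac1p\sum_{\mu\in\Gamma}\|\Delta_\nu f_\mu\|^2\le N^{-1/10+o(1)}. \tag{B2}$$

If $\mathrm{Var}\,Y\le N^{-1/50}$, Chebyshev's inequality shows that $Y\ge N^{-1/20}$ with high probability.

Otherwise we combine the invariance principle [21] with the Carbery–Wright inequality [22]. Together they give the following statement. Suppose a multilinear polynomial of degree $n$ in independent signs has variance $\sigma^2>0$. Suppose also that, for each variable, the squared coefficients of the monomials containing it sum to at most $\eta\sigma^2$. Then the polynomial lies in any given interval of length $\theta\sigma$ with probability at most $Cn(\theta^{1/n}+\eta^{1/(8n)})$.

By (B2) this applies to $Y$ with $n=2D+2$, $\eta=N^{-1/20}$ and $\theta=N^{-1/25}$. It shows that $\mathrm{Prob}(0\le Y\le N^{-1/20})\to0$.

In both cases $Y\ge N^{-1/20}$ with high probability. By (3), also $\max_{\mu\in\Gamma}|f_\mu|\le N^{o(1)}$ with high probability. Therefore

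$$\frac1p\sum_\mu|f_\mu|\ge\frac{Y}{\max_{\mu\in\Gamma}|f_\mu|}\ge N^{-1/10}. \qquad ∎$$
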